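# The Cost of the Doppler Search in GPS: An Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before a GPS receiver can use a satellite, it must find the delay of the satellite's code and the Doppler shift of its carrier. With $n$ samples and $D$ Doppler bins, the standard method runs one FFT per bin and takes $\tilde O(nD)$ time. This paper asks what the whole two-dimensional search must cost.

We give a randomized algorithm that finds the peak of the normalized correlation, to additive error $\varepsilon$, in time $\tilde O(n+\min\{D\varepsilon^{-2},\varepsilon^{-4}\})$. It works for every received signal and every binary code whose spectrum and sidelobes are $\tilde O(\sqrt n)$. For an on-grid signal in white Gaussian noise of variance $\sigma\ge1$, this gives synchronization in time $\tilde O(n+\sigma\min\{D,\sigma\})$ at the sensitivity of exhaustive search.

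We then show that the exponent is optimal wherever it exceeds one, for worst-case signals and codes of this class, even after polynomial preprocessing of the code. The proof assumes the randomized form of Weak SETH, which concerns CNF formulas of unbounded width. It does not use fixed-width SETH, which was refuted in 2026. For random codes and Gaussian noise with $\sigma\ge10\sqrt n$, we prove the bound $\Omega(\sigma\min\{D,\sigma\})$ unconditionally, but only for a restricted class of receivers.

**Keywords** GPS, Doppler Search, Ambiguity Function, Fine-Grained Complexity

## 1. INTRODUCTION

A GPS receiver acquires a satellite by correlating its samples with replicas of the satellite's code. There is one replica for each of $n$ delays and $D$ Doppler shifts. An FFT handles all delays at once [1], but it has to be repeated for every Doppler bin. Current receivers are still organized this way [2].

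Hassanieh, Adib, Katabi and Indyk [3] observed that the correlation has a single spike and can therefore be computed by a sparse transform. Their algorithm, QuickSync, saves logarithmic factors on each bin. Their theorems assume that the Doppler shift is known, and their experiments show that this matters: the median gain is 4.8× with known Doppler and 2.2× when it must be searched.

Can sparsity remove the factor $D$ as well? We show that it can when the noise is moderate. Beyond that point the cost follows a simple law, which we prove to be conditionally optimal in the worst case. Two observations drive the results.

- **The squared correlation is cheap to sample.** Its two-dimensional Fourier transform is a product of a term that depends on the signal and a term that depends on the code. Low sidelobes force the squared correlation to have small total energy, whatever the signal is. A sparse transform along randomly tilted lines then finds its peaks at a cost independent of $D$.
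- **A good code can conceal a hard search problem.** We construct binary codes that meet the usual spectrum and sidelobe bounds of random codes, yet whose correlation with a suitable signal evaluates a Boolean formula. The delay selects the values of some variables, and the Doppler bin selects the values of others.

In terms of the noise variance $\sigma$, the algorithm has three regimes.

| Noise | Search time |
|---|---|
| $\sigma\le\sqrt n$ | $\tilde O(n)$ for every $D$ |
| $\sqrt n\le\sigma\le D$ | $\tilde O(\sigma^2)$ |
| $\sigma\ge\max\{\sqrt n,D\}$ | $\tilde O(n+D\sigma)$ |

**Contributions:**

- We present LagSync, which finds the correlation peak to accuracy $\sigma^{-1/2}$ in these times. It uses one block of samples and needs only that the code has a flat spectrum and low sidelobes (Theorems 4.1 and 4.2).
- Under randomized Weak SETH, no algorithm with this worst-case guarantee improves the exponent at any point where it exceeds one (Theorem 4.3). In particular, one FFT per Doppler bin is optimal for finding the exact peak, up to a factor $n^{o(1)}$.
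- For random codes and Gaussian noise with $\sigma\ge10\sqrt n$, we prove an unconditional size bound of $\Omega(\sigma\min\{D,\sigma\})$ for correlator banks with an arbitrary code-independent front end (Theorem 4.4).

The results are asymptotic, and we report no experiments.

## 2. DOPPLER PRIMER

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. A satellite repeats a code $\mathbf c\in\{-1,1\}^n$, whose indices we read modulo $n$. Propagation shifts the code by $t_0$ samples. Motion and oscillator error shift the carrier by $f_0$ cycles per code period. The received block is

$$x_i=e(\phi)\,c_{i+t_0}\,e(f_0i/n)+g_i,\qquad 0\le i<n, \tag{1}$$

where $\phi$ is the carrier phase and $\mathbf g$ is noise. An error of one cycle in $f_0$ cancels the correlation completely, so the receiver must search a grid of frequencies. We take the grid $\{0,\dots,D-1\}$, with $D\le n$. Modulating $\mathbf x$ shifts this grid, and a constant number of such runs refines it by a constant factor.

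## 3. LagSync

### 3.1 Problem Formulation

For vectors of length $n$, define the cross-ambiguity function

$$A_{\mathbf u,\mathbf v}(t,f)=\sum_{i=0}^{n-1}u_i\,v_{i+t}\,e(-fi/n).$$

A *cell* is a pair of integers $(t,f)$ with $0\le t<n$ and $0\le f<D$. Its normalized correlation is

$$\rho(t,f)=\frac{|A_{\mathbf x,\mathbf c}(t,f)|}{\sqrt n\,\|\mathbf x\|_2}\in[0,1].$$

**Acquisition problem.** Given $\mathbf c$, a nonzero $\mathbf x\in\mathbb C^n$, $D$ and $\varepsilon\in(0,1]$, output a cell whose value of $\rho$ is within $\varepsilon$ of the maximum over all cells.

This is the maximization problem of [3], with a Doppler axis and a tolerance. Under noise of variance $\sigma\ge1$, the spike has height about $\sigma^{-1/2}$, so that is the relevant scale for $\varepsilon$.

For $\lambda\ge1$, call $\mathbf c$ **$\lambda$-pseudorandom** if, for all integers $f$ and all $\tau\not\equiv0\pmod n$,

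$$\Big|\sum_ic_i\,e(-fi/n)\Big|\le\lambda\sqrt n,\qquad |A_{\mathbf c,\mathbf c}(\tau,f)|\le\lambda\sqrt n .$$

A uniformly random code has $\lambda=O(\sqrt{\log n})$ with high probability, by McDiarmid's inequality.

### 3.2 Basics

Scale $\mathbf x$ so that $\|\mathbf x\|_2=1$. Choose a prime $p\in[10n,20n]$ and put $\omega=e(1/p)$. Pad $\mathbf x$ with zeros to length $p$. Let $\tilde{\mathbf c}$ consist of two periods of the code followed by zeros. On $\mathbb F_p^2$, define

$$G(t,k)=n^{-1/2}\sum_ix_i\,\tilde c_{i+t}\,\omega^{-ki}.$$

For $0\le t<n$, this equals $n^{-1/2}A_{\mathbf x,\mathbf c}(t,kn/p)$. Thus $G$ oversamples the Doppler axis.

We use two standard identities. Substituting $j=i+t$ gives

$$\sum_tG(t,k)\,\omega^{dt}=n^{-1/2}\Big(\sum_ix_i\omega^{-(k+d)i}\Big)\Big(\sum_j\tilde c_j\omega^{dj}\Big). \tag{2}$$

Expanding $|G|^2$, summing over $k$, and making the same substitution gives

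$$\sum_{t,k}|G(t,k)|^2\,\omega^{\mu t+dk}=\frac pn\,X(d,\mu)\,C(d,\mu), \tag{3}$$

where

$$X(d,\mu)=\sum_ix_{i+d}\,\bar x_i\,\omega^{-\mu i},\qquad C(d,\mu)=\sum_j\tilde c_{j+d}\,\tilde c_j\,\omega^{\mu j}.$$

### 3.3 The LagSync Algorithm

**(a) Linear mode.** Treat each needed frequency $k$ as a row of $G$. After two FFTs, Eq. 2 supplies any Fourier coefficient of any row in constant time. Run a sparse transform on each row.

**(b) Quadratic mode.** Choose a random slope $r\in\mathbb F_p\setminus\{0\}$. Treat the $p$ lines $\{(u+rk,k):k\in\mathbb F_p\}$ as the rows of $|G|^2$. Using Eq. 3, a constant number of FFTs supplies one Fourier coefficient of *every* row. Run the same sparse transform on all rows together. The random slope ensures that a given point shares its row with little energy on average.

**(c) Full algorithm.**

1. If $\varepsilon<n^{-1/2}$, run one FFT per Doppler bin and stop.
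2. If $D\le\varepsilon^{-2}$, use linear mode. Otherwise use quadratic mode.
3. Repeat the chosen mode $O(\log n)$ times. List all points found, and estimate each by the median of its estimates.
4. Interpolate from the oversampled grid to the cells near listed points. Give all other cells the estimate zero.
5. Return a cell with the largest estimated correlation.

**(d) Runtime.** Linear mode uses $\tilde O(\lambda^2\varepsilon^{-2})$ buckets in each of $\tilde O(D)$ rows. Quadratic mode uses $\tilde O(1+\lambda^2\varepsilon^{-4}/n)$ buckets in each of $p$ rows. Appendix A.1 specifies the sparse transform and the interpolation.

## 4. GUARANTEES

**(a) Assumptions.** Numbers have $O(\log n)$ bits of precision, and $\tilde O$ hides powers of $\log n$. The *Gaussian model* is Eq. 1 with $(t_0,f_0)$ a cell and with independent circular complex Gaussian noise, $E|g_i|^2=\sigma$.

Only Theorem 4.3 uses the following hypothesis.

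> **Weak SETH (randomized form).** There is no $\kappa>0$ for which a randomized algorithm decides the satisfiability of all CNF formulas $F$ on $m$ variables, with no bound on clause width, in time $2^{(1-\kappa)m}|F|^{O(1)}$.

The subexponential SAT algorithms of 2026 apply to each fixed width [4]. Kundu et al. [5] state Weak SETH, for deterministic algorithms, among the hypotheses they consider after that refutation. We need the randomized form because our reduction is randomized.

**(b) Upper bounds.**

**THEOREM 4.1.** *For every $\lambda$-pseudorandom code and every signal, LagSync solves the acquisition problem with probability at least $1-1/n$ in time*

$$\tilde O\big(n+\lambda^2\min\{D\varepsilon^{-2},\ \varepsilon^{-4}\}\big).$$

*With the same probability, its estimates are within $\varepsilon/2$ of $\rho$ at all cells.*

**THEOREM 4.2.** *In the Gaussian model, let the code be $\lambda$-pseudorandom with $\lambda\le\sqrt n/4$, and let $1\le\sigma\le n/(200\ln n)$. Then LagSync with $\varepsilon=1/(5\sqrt\sigma)$ returns $(t_0,f_0)$ with probability $1-o(1)$, in time $\tilde O(n+\lambda^2\sigma\min\{D,\sigma\})$.*

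For larger $\sigma$, exhaustive search already fits within this time bound. The bound therefore costs no sensitivity at any noise level.

**(c) Lower bounds.** Our main result is that Theorem 4.1 is conditionally tight.

**THEOREM 4.3.** *Fix $\alpha,\beta\in(0,1]$ with $\gamma:=\alpha+\min\{\alpha,\beta\}>1$, and fix $\delta>0$. Let $\varepsilon=n^{-\alpha/2}$, $D=\lceil n^\beta\rceil$ and $\lambda=C_0\sqrt{\ln n}$, where $C_0$ is an absolute constant. Under randomized Weak SETH, no algorithm solves the acquisition problem with probability $2/3$, for all signals and all $\lambda$-pseudorandom codes, in time $O(n^{\gamma-\delta})$. This holds even if the algorithm may first preprocess the code for any polynomial time, and need only output the delay of a valid cell.*

Taking $\alpha=1$ shows that the exact peak requires $(nD)^{1-o(1)}$ time under the hypothesis. For the full delay–Doppler plane, this is $n^{2-o(1)}$.

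The hard signals are adversarial and have many nearly tied cells, so Theorem 4.3 does not cover Gaussian noise. For that model we prove a restricted bound.

A **correlator bank of size $T$** computes real features $\varphi_1(\mathbf x),\dots,\varphi_T(\mathbf x)$ and at most $T$ tests of the form $\sum_j\psi_j(\mathbf c)\varphi_j(\mathbf x)$. The features may be any functions that are square-integrable under pure noise, but they may not depend on the code. The weights $\psi_j$ are arbitrary and may differ between tests. The real and imaginary parts of the buckets in QuickSync, and in both modes of LagSync, have this form.

A test *responds* to a cell if a signal in that cell moves the test's mean by at least its standard deviation under pure noise, and that deviation is nonzero. Means and deviations are taken over both the code and the noise.

**THEOREM 4.4.** *In the Gaussian model with a uniformly random code, known phase and $\sigma\ge10\sqrt n$, suppose that at least half of the cells have a responding test. Then $T+1\ge\sigma\min\{D,\sigma\}/36$.*

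Thus products of three or more samples, or any other code-independent nonlinearity, cannot take such a bank below the cost of LagSync by more than logarithmic factors. The proofs are in the Appendix.

## 5. RELATED WORK

For known Doppler, QuickSync [3] was followed by a sublinear algorithm for constant noise [6]. The exact DFT can now be computed slightly faster than $n\log n$ [7]. These results speed up a single Doppler bin. Compressive acquisition [8] reduces the number of correlators.

Fish et al. [9] and Fish and Gurevich [10] identify the $O(n^2\log n)$ cost of delay–Doppler search with pseudorandom sequences as a bottleneck. They reach almost linear time by transmitting specially designed sequences. Theorem 4.1 needs no such redesign. Theorem 4.3 shows, conditionally, that the bottleneck cannot be removed for all low-sidelobe sequences. We know of no earlier polynomially superlinear lower bound for this problem.

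LagSync combines known tools. Its linear mode is the idea of [3] with a standard sparse transform, and Lemma A.3 follows [11, 12]. Eq. 3 is a discrete form of a classical radar identity [13]. Evaluating an ambiguity function along a line by FFT appears in [9]. Cancelling Doppler by multiplying the signal by a delayed conjugate is the delay-and-multiply method [14], which suits strong signals. Our addition is the use of many lags and random slopes, which gives the $\varepsilon^{-4}$ bound for every signal.

The reduction uses the variable splitting of Williams [15], the clause truncation of Schuler [16], and a truncated binomial series that Sherstov [17] used to make polynomials robust to noise. Its new ingredient is the code construction of Lemma A.5. Theorem 4.4 uses an orthogonal expansion of the likelihood ratio, as in the low-degree method [18].

## 6. CONCLUSION

For low-sidelobe codes, the delay–Doppler search to accuracy $\sigma^{-1/2}$ takes $\tilde O(n+\sigma\min\{D,\sigma\})$ time. Any polynomial worst-case improvement in the superlinear range would give an exponential speedup for satisfiability with unbounded clause width. It remains open whether an unrestricted algorithm can do better for a uniformly random code in Gaussian noise.

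## APPENDIX

## A. PROOFS

Throughout, $n$ is sufficiently large. For real $\theta$, $\|\theta\|$ denotes the distance to the nearest integer.

### A.1 Analysis of LagSync

**LEMMA A.1.** *For every $k$, $\sum_t|G(t,k)|^2=O(\lambda^2\log^2n)$. Also, $\sum_{t,k}|G(t,k)|^4=O(\lambda^2\log^2n)$.*

PROOF: Let $\mathbf u$ be $n$-periodic, with all DFT coefficients at most $\lambda\sqrt n$ in magnitude. For an interval $I$ of length at most $2n$ and any real $\theta$, Fourier inversion gives

$$\Big|\sum_{j\in I}u_je(\theta j)\Big|\le\frac{\lambda}{\sqrt n}\sum_{f=0}^{n-1}\min\Big\{2n,\frac1{2\|\theta+f/n\|}\Big\}=O(\lambda\sqrt n\log n). \tag{4}$$

The first claim follows from Eq. 2, Eq. 4 with $\mathbf u=\mathbf c$, and Parseval's identity.

By Eq. 3 and Parseval, $\sum|G|^4=n^{-2}\sum_{d,\mu}|X(d,\mu)|^2|C(d,\mu)|^2$. The factor $X$ vanishes unless $d$ has a representative with $|d|<n$.

For $d=0$, we have $|X|\le1$ and $\sum_\mu|C(0,\mu)|^2=2np$. For $0<|d|<n$, Eq. 4 with $u_j=c_jc_{j+d}$ gives $|C|=O(\lambda\sqrt n\log n)$. Since $\sum_{d,\mu}|X|^2=p$, the second claim follows. □

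**LEMMA A.2.** *Given $r\ne0$ and $d$, the values $H_u(d)=\sum_k|G(u+rk,k)|^2\omega^{dk}$ can be computed for all $u\in\mathbb F_p$ in $O(p\log p)$ operations.*

PROOF: By Eq. 3,

$$\sum_uH_u(d)\,\omega^{\mu u}=\frac pn\,X(d-r\mu,\mu)\,C(d-r\mu,\mu).$$

In $\mathbb F_p$ we have $\mu i=\big(i^2-(i-r\mu)^2+r^2\mu^2\big)/(2r)$. Hence

$$X(d-r\mu,\mu)=\omega^{-r\mu^2/2}\sum_i\Big(x_{i-r\mu+d}\,\omega^{(i-r\mu)^2/(2r)}\Big)\Big(\bar x_i\,\omega^{-i^2/(2r)}\Big).$$

This is one cyclic correlation, read at lag $r\mu$. The same argument applies to $C$. An inverse DFT in $\mu$ finishes the computation. □

**LEMMA A.3.** *Let $h$ be a complex function on a set of $R_0p$ points, with $R_0\le p$. Suppose that we can sample a partition into $R_0$ rows, each indexed by $\mathbb F_p$, such that:*

- *points can be converted to and from (row, index) pairs in $\tilde O(1)$ time;*
- *for each point, the sum of $|h|^2$ over the other points of its row has expectation at most $E_0$;*
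- *for any $d$, the coefficients $H(d)=\sum_vh(v)\omega^{dv}$ of all rows can be computed in $\tilde O(R_0)$ time.*

*Then for any $\theta>0$, in time $\tilde O(R_0(1+E_0/\theta^2))$, we can list the nonzero values of a function $\tilde h$ that satisfies $\|h-\tilde h\|_\infty\le\theta$ with probability at least $1-1/n$.*

PROOF: Let $B=\lceil C_1E_0\theta^{-2}\log p\rceil$ for a large constant $C_1$. If $B>p$, compute all coefficients and invert them.

Otherwise, sample a partition and independent uniform $a,b\in\mathbb F_p$. For each row and each $s\in\{0,1,2,4,\dots,2^{\lceil\log_2p\rceil}\}$, use an FFT to compute the buckets

$$Y_s(j)=\frac1B\sum_{l<B}H(b+s+al)\,e(-lj/B)=\sum_vh(v)\,\omega^{(b+s)v}\,\Phi\Big(\frac{av}p-\frac jB\Big),$$

where $j\in\mathbb Z_B$ and $\Phi(y)=B^{-1}\sum_{l<B}e(ly)$.

Fix a point, with index $v$ in its row. Let $j/B$ be nearest to $av/p$ modulo one. The known gain $\Phi_v=\Phi(av/p-j/B)$ has magnitude at least $2/\pi$. Put

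$$N_s=Y_s(j)-\Phi_v\,h(v)\,\omega^{(b+s)v}.$$

Averaging over $b$ removes the cross terms in $|N_s|^2$. Each $v'\ne v$ then contributes at most

$$|h(v')|^2\min\{1,(B\|a(v'-v)/p\|)^{-2}\}.$$

The minimum has mean $O(1/B)$ over $a$, so $E|N_s|^2=O(E_0/B)$. By Markov's inequality, with probability at least $0.9$ we have $|N_s|\le\theta/20$ for all $s$. Call such a trial *good* for the point.

In a good trial, $Y_0(j)/(\Phi_v\omega^{bv})$ is within $\theta/10$ of $h(v)$. If also $|h(v)|\ge\theta$, the phase of $Y_s(j)/Y_0(j)$ gives $sv/p$ modulo one to within $1/20$. Starting from $s=1$, each doubling of $s$ halves the uncertainty in $v/p$, and the last one determines $v$. We run this decoder on every bucket and list its outputs.

Repeat $O(\log n)$ times. With probability at least $1-1/n$, most trials are good for each of the at most $p^2$ points. Every point with $|h|\ge\theta$ is then listed. At each listed point, take the medians of the real and imaginary parts of its estimates. □

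**LEMMA A.4.** *Let $q(y)=\sum_{|d|<n}q_de(dy)$ satisfy $|q|\le1$. Up to an error $O(n^{-2})$, $q(y)$ is a known linear combination of the $O(\log n)$ values $q(k/p)$ nearest to $y$, with weights of magnitude at most one.*

PROOF: Let $\mathcal D_M(y)=\sum_{|d|\le M}e(dy)$, $l=\lceil3\log_2n\rceil$ and $M=\lfloor n/l\rfloor$. Put

$$\mathcal K=\mathcal D_{2n}\cdot\big(\mathcal D_M/(2M+1)\big)^l.$$

The Fourier coefficients of $\mathcal K$ equal one for $|d|\le n$ and vanish for $|d|>3n$. Therefore $q(y)=p^{-1}\sum_kq(k/p)\,\mathcal K(y-k/p)$.

Every weight has magnitude at most $(4n+1)/p\le1$. If $\|y-k/p\|\ge l/n$, the magnitude is at most $2^{-l}\le n^{-3}$, and we drop the term. □

**Proof of Theorem 4.1.** If $\varepsilon<n^{-1/2}$, the stated bound covers exhaustive search. Assume $\varepsilon\ge n^{-1/2}$. For each $t<n$, Lemma A.4 applies to $n^{-1/2}A_{\mathbf x,\mathbf c}(t,ny)$ and to its squared magnitude. Let $C_2$ be a large constant.

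In linear mode, interpolation needs $R_0=O(D+\log n)$ frequencies $k$. Apply Lemma A.3 to $G$ on these rows, with $E_0=O(\lambda^2\log^2n)$ and $\theta=\varepsilon/(C_2\log n)$. Its conditions hold by Eq. 2 and Lemma A.1. Interpolating and taking magnitudes gives error at most $\varepsilon/2$. The time is $\tilde O(n+\lambda^2D\varepsilon^{-2})$.

In quadratic mode, two distinct points share a row with probability at most $1/(p-1)$. By Lemmas A.1 and A.2, Lemma A.3 applies to $|G|^2$ with $R_0=p$ and $E_0=O(\lambda^2\log^2n/p)$. Take $\theta=\varepsilon^2/(C_2\log n)$. Interpolation gives $\rho^2$ to within $\varepsilon^2/4$. The square root of the real part, truncated at zero, gives $\rho$ to within $\varepsilon/2$. The time is $\tilde O(n+\lambda^2\varepsilon^{-4})$.

In both modes, a listed point affects only $O(\log n)$ cells, so interpolation and maximization fit within the bound. □

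**Proof of Theorem 4.2.** The signal contributes magnitude $n$ to $A_{\mathbf x,\mathbf c}$ at the true cell, and at most $\lambda\sqrt n\le n/4$ at any other cell.

The noise contribution at a cell exceeds $n/8$ in magnitude with probability $\exp(-n/(64\sigma))\le n^{-3}$. There are at most $n^2$ cells. Also, $\|\mathbf x\|_2^2\le6n\sigma$ with probability $1-o(1)$. The true cell therefore leads all others in $\rho$ by at least $1/(2\sqrt{6\sigma})>\varepsilon$, with probability $1-o(1)$. Apply Theorem 4.1. □

### A.2 Hiding a table in a pseudorandom code

The next lemma stores a table in a code. Correlating the code with the $j$th probe, at the delay assigned to $y$, reads the entry $\varphi_j(y)$.

In this section and the next, $U\lesssim V$ means $U\le(s\log n)^{O(1)}V$, with an absolute constant in the exponent.

**LEMMA A.5.** *Let $JW=n$ with $J\ge\sqrt n$, and let $s\le n$. Fix offsets $o_1,\dots,o_s\in\mathbb Z_n$ and numbers $\varphi_j(y)\in[-1,1]$, for $j\le s$ and $y\le J$. In time $n^{O(1)}$ we can sample:*

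- *a code $\mathbf c\in\{-1,1\}^n$;*
- *probes $\mathbf w_1,\dots,\mathbf w_s$, each of norm $\sqrt W$;*
- *independent uniform delays $t_y\in\mathbb Z_n$, signs $\eta_y$, and a number $\Lambda\ge1$.*

*Call $y$ isolated if no other index has the same delay, and put $K(f)=\sum_{i<W}e(-fi/n)$. With probability $1-o(1)$, the code is $C_0\sqrt{\ln n}$-pseudorandom, $\Lambda\lesssim1$, and for all $j,t$ and integers $f$,*

$$A_{\mathbf w_j,\mathbf c}(t,f)=\mathrm{err}+\begin{cases}\Lambda^{-1}\eta_yK(f)\,\varphi_j(y)\,e(-fo_j/n)&\text{if }t=t_y\text{ for an isolated }y,\\0&\text{otherwise,}\end{cases} \tag{5}$$

*where $|\mathrm{err}|\lesssim\sqrt W$.*

PROOF: We use the Chernoff, Hoeffding and McDiarmid inequalities, and one consequence of hypercontractivity [19, Ch. 9]. It says that a polynomial of degree two in independent uniform signs lies within $O(\log n)$ standard deviations of its mean, except with probability $n^{-10}$. Each estimate below fails with probability $O(n^{-10})$, and there are $O(n^4)$ of them. Hats denote unnormalized DFTs of length $n$.

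**Step 1: probes.** Let $\mathbf w_j$ have independent uniform signs on the cyclic interval $o_j+[0,W)$ and be zero elsewhere. Then

$$A_{\mathbf w_j,\mathbf w_j}(0,f)=K(f)\,e(-fo_j/n).$$

If $j\ne j'$ or $\tau\ne0$, then $A_{\mathbf w_j,\mathbf w_{j'}}(\tau,f)$ has mean zero. It depends on at most $2W$ signs, and flipping one changes it by at most 4. Hence, in these cases,

$$|A_{\mathbf w_j,\mathbf w_{j'}}(\tau,f)|\lesssim\sqrt W. \tag{6}$$

Similarly, $|\hat{\mathbf w}_j(f)|\lesssim\sqrt W$. Fix probes with these properties.

Let $\mathcal E\subseteq\mathbb Z_n$ consist of all points in the supports of the probes, together with all differences of two such points. Then $|\mathcal E|\le3s^2W$, and all $A_{\mathbf w_j,\mathbf w_{j'}}(\tau,f)$ vanish for $\tau\notin\mathcal E$.

**Step 2: placing the entries.** Put $\mathbf U_y=\sum_j\varphi_j(y)\mathbf w_j$. Draw the delays, and set $Z_y(i)=U_y(i-t_y)$. From now on, sums and counts run over isolated $y$ only. We have

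$$A_{\mathbf Z_y,\mathbf Z_{y'}}(\tau,f)=e(-ft_y/n)\,A_{\mathbf U_y,\mathbf U_{y'}}(\tau+t_y-t_{y'},f). \tag{7}$$

The delays satisfy three properties.

(i) *For each $k$, the number of $y$ with $k-t_y\in\mathcal E$ is $\lesssim1$.* This count is at most a binomial variable of mean at most $3s^2$.

(ii) *For each $\tau\ne0$, the number of pairs with $t_{y'}-t_y=\tau$ is $\lesssim J^2/n$.* Expose all the delays in order. Each differs by $\pm\tau$ from an earlier one with conditional probability at most $2J/n$. This happens $O(J^2/n+\log n)$ times, and an isolated index belongs to at most two pairs. Finally, $J^2/n\ge1$.

(iii) *For $\tau,f\not\equiv0$, we have $|\sum_yA_{\mathbf Z_y,\mathbf Z_y}(\tau,f)|\lesssim\sqrt n$.* Adding one to every delay preserves their distribution and multiplies the sum by $e(-f/n)\ne1$. So the sum has mean zero. Changing one delay affects at most three terms, each $\lesssim\sqrt W$ by Eq. 6. McDiarmid's inequality gives the bound $\sqrt{JW}=\sqrt n$.

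Fix delays with these properties.

**Step 3: flattening the spectrum.** Reusing the same probes $J$ times would create large sidelobes at zero Doppler. We cancel them by adding noise with the complementary spectrum. Put

$$S(f)=\frac1n\sum_y|\hat{\mathbf U}_y(f)|^2,\qquad S_0=\max_fS(f)\lesssim1.$$

Let $\Gamma$ be the circulant matrix with eigenvalues $\sqrt{S_0-S(f)}$. It is real and symmetric because $S$ is even. Draw independent uniform signs $\eta_y$ and an independent uniform sign vector $\boldsymbol\eta'$, and define

$$\mathbf z=\sum_y\eta_y\mathbf Z_y+\Gamma\boldsymbol\eta'.$$

Then $E|\hat{\mathbf z}(f)|^2=nS_0$ for every $f$. By (i), $Ez_i^2\lesssim1$. Hoeffding's inequality gives

$$\|\mathbf z\|_\infty\lesssim1,\qquad\|\hat{\mathbf z}\|_\infty\lesssim\sqrt n. \tag{8}$$

We claim that for all $\tau\ne0$ and all $f$,

$$|A_{\mathbf z,\mathbf z}(\tau,f)|\lesssim\sqrt n. \tag{9}$$

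First consider the mean. For $f=0$ it vanishes, because the expected power spectrum is constant. For $f\ne0$, the term $\Gamma\boldsymbol\eta'$ contributes zero because its covariance is circulant. The rest of the mean is bounded by (iii).

Next consider the variance. Write $A_{\mathbf u,\mathbf v}(\tau,f)=\mathbf u^{\mathsf T}P\mathbf v$ with $P$ unitary. Let $M=[Z\mid\Gamma]$, where $Z$ has columns $\mathbf Z_y$. The variance is at most twice the sum of the squared magnitudes of the off-diagonal entries of $M^{\mathsf T}PM$. These entries fall into four groups.

- Pairs $y\ne y'$ with $\tau+t_y-t_{y'}=0$ contribute $\lesssim(J^2/n)W^2=n$, by (ii).
- Other pairs $y\ne y'$ contribute $\lesssim JW=n$, by (i) and Eqs. 6 and 7.
- The two mixed blocks contribute at most $2S_0\|Z\|_F^2\lesssim JW=n$.
- The block $\Gamma P\Gamma$ contributes at most $nS_0^2\lesssim n$.

Hypercontractivity now gives Eq. 9.

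We also have

$$A_{\mathbf w_j,\mathbf z}(t,f)=\sum_y\eta_yA_{\mathbf w_j,\mathbf U_y}(t-t_y,f)+A_{\mathbf w_j,\Gamma\boldsymbol\eta'}(t,f).$$

If $t=t_y$ for an isolated $y$, subtract the term $\eta_y\varphi_j(y)K(f)e(-fo_j/n)$. What remains is a linear form in the signs. By (i), Eq. 6 and $S_0\lesssim1$, its squared coefficients sum to $\lesssim W$. So the remainder is $\lesssim\sqrt W$.

**Step 4: rounding to a binary code.** Let $\Lambda\ge1$ be the least number such that the entries of $\mathbf z/\Lambda$ are bounded by one, and its spectrum and its sidelobes at $\tau\ne0$ are bounded by $\sqrt n$. By Eqs. 8 and 9, $\Lambda\lesssim1$.

Draw the $c_i\in\{-1,1\}$ independently with means $z_i/\Lambda$. The means of $\hat{\mathbf c}(f)$, and of $A_{\mathbf c,\mathbf c}(\tau,f)$ for $\tau\ne0$, are at most $\sqrt n$ in magnitude. Their deviations are $O(\sqrt{n\log n})$ by McDiarmid's inequality. Hence $\mathbf c$ is $C_0\sqrt{\ln n}$-pseudorandom.

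Finally, $A_{\mathbf w_j,\mathbf c}$ differs from $A_{\mathbf w_j,\mathbf z}/\Lambda$ by $O(\sqrt{W\log n})$. This proves Eq. 5. □

### A.3 Tightness of the running time

A Doppler bin acts on the probes only through the phases $e(-fo_j/n)$. We must therefore express clauses using few frequencies.

**LEMMA A.6.** *Fix a power of two $L\ge4$, and let $Q=L^\ell$. Consider $N\ge1$ clauses of width at most $w$, possibly empty, on $\ell\log_2(L/2)\le m$ variables. Put*

$$\Delta=\lceil\log_2(100mN2^w)\rceil,\qquad R=2m\,8^\Delta.$$

*There are real functions $I_C$, one for each clause $C$, and $\Pi$ on $\mathbb Z_Q$, with $|I_C|\le1$ and $0\le\Pi\le R/2$. They can be evaluated in time $(m\Delta)^{O(1)}$, and they have $2^{O_L(\Delta)}$ nonzero Fourier coefficients in total. For every set $\mathcal C$ of the clauses, the function $V=\Pi+\sum_{C\in\mathcal C}I_C$ satisfies $V\le R$, and:*

- *if $\mathcal C$ is satisfiable, then $\min V\le0.02$;*
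- *otherwise, $\min V\ge0.99$.*

PROOF: For $0\le l<\ell$, if the $l$th base-$L$ digit of $f$ is $d$, then $f/L^{l+1}$ lies, modulo one, in the arc $[d/L,(d+1)/L]$. The arcs with even $d$ are disjoint. We let each even digit encode $\log_2(L/2)$ variables, with values $\pm1$.

For each bit position, choose a continuous function from the circle to $[-1,1]$ that equals the encoded bit on each even arc. A Fejér mean of degree $d_0=d_0(L)$ approximates it to within $1/32$ and also takes values in $[-1,1]$. Evaluating this mean at $f/L^{l+1}$ gives a function $\xi_v(f)$ for each variable $v$.

Put $u_v=1-\xi_v^2\in[0,1]$. Every assignment is the sign pattern of $(\xi_v(f))_v$ at some $f$ where all $u_v\le1/16$.

For a clause $C$, let $b_v\in\{-1,1\}$ be the value that falsifies its literal on $v$. Consider the power series

$$\mathcal I_C(\zeta)=\prod_{v\in C}\frac{1+b_v\,\xi_v\,(1-\zeta u_v)^{-1/2}}2 .$$

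When all $\xi_v\ne0$, the value $\mathcal I_C(1)$ is one if the sign pattern falsifies $C$, and zero otherwise. Define $I_C$ as the sum of the coefficients of $\zeta^0,\dots,\zeta^\Delta$.

Replacing each $b_v\xi_v$ by $|\xi_v|$ gives a series with nonnegative coefficients, which dominate those of $\mathcal I_C$ in magnitude. Its value at $\zeta=1$ is at most one, where a factor with $\xi_v=0$ is the constant $1/2$. So $|I_C|\le1$ everywhere. If all $u_v\le1/4$, its value at $\zeta=2$ is at most $2^w$. In that case

$$|I_C-\mathcal I_C(1)|\le2^{w-\Delta}.$$

Define $\Pi=\sum_v(8u_v)^\Delta$. Then $0\le\Pi\le R/2$ and $V\le R/2+N\le R$.

At the point that encodes a satisfying assignment, $V\le m2^{-\Delta}+N2^{w-\Delta}\le0.02$.

Now suppose $\mathcal C$ is unsatisfiable. If all $u_v\le1/4$, the sign pattern falsifies some clause, so $V\ge1-N2^{w-\Delta}\ge0.99$. Otherwise, $V\ge2^\Delta-N\ge1$.

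It remains to count frequencies. Each $I_C$ is a polynomial of degree at most $w+2\Delta$ in at most $w$ of the $\xi_v$. Its frequencies have the form $\sum_lk_l/L^{l+1}$, where $l$ runs over at most $w$ fixed digits and $\sum_l|k_l|\le d_0(w+2\Delta)$. There are at most $2^{2w+d_0(w+2\Delta)}$ of these. The function $\Pi$ has $O(md_0\Delta)$ frequencies. Since $m$, $N$ and $2^w$ are at most $2^\Delta$, the total is $2^{O_L(\Delta)}$. □

**Proof of Theorem 4.3.** Suppose that such an algorithm exists. We use it to decide the satisfiability of a CNF formula $F$ with $m$ variables and $N$ clauses.

**Parameters.** Since $\gamma>1$, we have $\alpha>1/2$. Choose $\alpha'\in(1/2,\alpha)$, $\beta'\in(0,\min\{\alpha',\beta\})$, a power of two $L\ge4$, and $\kappa>0$ such that

$$\alpha'+\beta'\Big(1-\frac1{\log_2L}\Big)>\max\{1,\gamma-\delta\}+2\kappa. \tag{10}$$

This is possible because the left side can be made arbitrarily close to $\gamma$.

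Choose $C_3\ge3$ so that Lemma A.5 and the algorithm's preprocessing take $O(n^{C_3})$ time. Set $n=2^{\lfloor m/(2C_3)\rfloor}$. Let $J$ be the largest power of two that is at most $n^{\alpha'}$, and put $W=n/J$. Let $Q=L^\ell$ be the largest power of $L$ that is at most $n^{\beta'}$. Then $Q$ divides $n$, and $Q\le D$. Last, we will choose a constant $\delta_0>0$ that is small in terms of all the preceding constants.

**Reducing the width.** If $N>2^{\delta_0m}$, exhaustive search takes $|F|^{O(1)}$ time. Otherwise, put $w=\lceil\delta_0m\rceil$. We may assume that no clause repeats a variable.

For each clause wider than $w$, test all assignments that falsify its first $w$ literals. This takes $2^{m-w}|F|^{O(1)}$ time in total. If no solution is found, truncating every wide clause to its first $w$ literals preserves satisfiability. So we may assume that all clauses have width at most $w$.

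**Splitting the variables.** Divide the variables into three groups:

- $\log_2J$ *delay variables*, whose assignment is denoted by $y$;
- $\ell\log_2(L/2)$ *Doppler variables*;
- the remaining *outer variables*.

Let $m_0\le m$ be the combined size of the first two groups. Apply Lemma A.6 to the parts of the clauses that lie on the Doppler variables. Let $\chi_C(y)=1$ if $y$ satisfies no literal of $C$, and let $\chi_C(y)=0$ otherwise.

Given an outer assignment, call a clause *live* if that assignment satisfies none of its literals. Expanding in Fourier series on $\mathbb Z_Q$, write

$$\mathcal P(y,f):=R-\Pi(f)-\sum_{C\text{ live}}\chi_C(y)I_C(f)=\sum_{j=1}^sa_j\,\varphi_j(y)\,e(-fo_j/n).$$

Here each $\varphi_j$ is either 1 or some $\chi_C$, each $o_j$ is a multiple of $n/Q$, and $|a_j|\le R$. We keep the terms of clauses that are not live, with coefficient zero. Thus **only the coefficients $a_j$ depend on the outer assignment**.

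Both $s$ and $R$ are $2^{O_L(\delta_0m)}$. By taking $\delta_0$ small, we make them and $N$ smaller than any prescribed fixed power of $n$.

Call $y$ *extendable* if it can be completed, together with the outer assignment, to a solution of $F$. By Lemma A.6:

- if $y$ is extendable, then $\mathcal P(y,f)\ge R-0.02$ for some $0\le f<Q$;
- otherwise, $0\le\mathcal P(y,f)\le R-0.99$ for every integer $f$.

**The reduction.** Build one code from $(\varphi_j,o_j)$ by Lemma A.5, and preprocess it. For each outer assignment, run the acquisition algorithm on

$$\mathbf x=\sum_ja_j\mathbf w_j,$$

stopping it at its time limit. If it returns $t_y$ for an isolated $y$, test all assignments to the Doppler variables. Accept only if this produces a solution of $F$.

**Correctness.** An unsatisfiable formula is never accepted. Suppose $F$ has a solution. Consider the call for its outer part, and let $y^*$ be its delay part. With probability $1-o(1)$, the conclusions of Lemma A.5 hold and $y^*$ is isolated, since $J/n\to0$.

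Put $H=W/\Lambda$. By Eq. 5, for isolated $y$,

$$|A_{\mathbf x,\mathbf c}(t_y,f)|=H\cdot\frac{|K(f)|}W\cdot\mathcal P(y,f)+\mathrm{err},\qquad|\mathrm{err}|\lesssim R\sqrt W .$$

At every other delay, only the error term is present. For small enough $\delta_0$, the following three quantities tend to zero.

- The relative error: $|\mathrm{err}|/H\lesssim R\sqrt{J/n}\le R\,n^{(\alpha'-1)/2}$.
- The loss from $K$ for $0\le f<Q$: $R\,(1-|K(f)|/W)\le2\pi RQW/n=O(R\,n^{\beta'-\alpha'})$.
- The allowed tolerance: $\varepsilon\sqrt n\,\|\mathbf x\|_2/H\lesssim\varepsilon R\sqrt J\le R\,n^{(\alpha'-\alpha)/2}$.

Some cell at delay $t_{y^*}$ therefore has correlation at least $H(R-0.02-o(1))$. A cell whose delay does not belong to an isolated extendable index has correlation at most $H(R-0.99+o(1))$. The gap exceeds the tolerance, so every valid output identifies an extendable $y$.

The reduction thus accepts with probability at least $2/3-o(1)$, which repetition amplifies. Rounding all quantities to $O(\log n)$ bits does not affect these margins.

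**Running time.** Computing the Fourier coefficients, building the code and preprocessing it take $O(n^{C_3})=O(2^{m/2})$ time. Each outer assignment takes $O(n^{\gamma-\delta}+n^{1+\kappa})$ time, including forming $\mathbf x$ and checking the answer. By Eq. 10, the total over all $2^{m-m_0}$ outer assignments is $O(2^mn^{-\kappa})$.

Since $n=2^{\Omega(m)}$, the whole procedure runs in time $2^{(1-\Omega(1))m}|F|^{O(1)}$. This contradicts the hypothesis. □

### A.4 Analysis of correlator banks

**Proof of Theorem 4.4.** Take $\phi=0$ and put $\nu=2/\sigma$, so that $n\nu^2\le0.04$. All inner products are taken under pure noise, with $\mathbf c$ uniform and independent of $\mathbf x$.

For a cell $(t,f)$, put $y_i=\nu\,\mathrm{Re}(x_ie(-fi/n))$. Under pure noise, the $y_i$ are independent centered Gaussians of variance $\nu$. Define

$$u_i=\exp(-\nu/2)\cosh y_i,\qquad v_i=\exp(-\nu/2)\sinh y_i .$$

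The likelihood ratio of the cell against pure noise is

$$\mathcal L_{t,f}=\prod_i(u_i+c_{i+t}v_i)=\sum_{S\subseteq\mathbb Z_n}\Psi_S(\mathbf x)\prod_{i\in S}c_{i+t},\qquad\Psi_S=\prod_{i\in S}v_i\prod_{i\notin S}u_i .$$

Let primes refer to a second frequency $f'$, and put $r_i=\nu\cos(2\pi(f-f')i/n)$. The Gaussian moment generating function gives

$$Eu_iu_i'=\cosh r_i,\qquad Ev_iv_i'=\sinh r_i,\qquad Eu_iv_i'=0. \tag{11}$$

In particular, the $\Psi_S$ of one cell are orthogonal, and $\|\Psi_S\|^2\le\exp(0.02)\,\nu^{|S|}$. Split $\mathcal L_{t,f}=\mathcal L^0+\mathcal L^1+\mathcal L^{\ge2}$ according to $|S|$.

If $T+1>\sigma^2/36$, there is nothing to prove. Assume otherwise. Normalize a test $\mathcal T$ to have mean zero and variance one. It responds to a cell exactly when $|\langle\mathcal T,\mathcal L_{t,f}\rangle|\ge1$.

Since $E\Psi_\emptyset=1$,

$$|\langle\mathcal T,\mathcal L^0\rangle|\le\sqrt{\exp(0.02)-1}<0.15 .$$

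As a kernel in $(\mathbf x,\mathbf c)$, the test has rank at most $T+1$ and Hilbert–Schmidt norm one. Its nuclear norm is therefore at most $\sqrt{T+1}$. The operator norm of $\mathcal L^{\ge2}$ is $\max_{|S|\ge2}\|\Psi_S\|\le\exp(0.01)\,\nu$. Hence

$$|\langle\mathcal T,\mathcal L^{\ge2}\rangle|\le\frac\sigma6\cdot\exp(0.01)\,\nu<0.35 .$$

So a response requires $|\langle\mathcal T,\mathcal L^1_{t,f}\rangle|\ge1/2$.

By Eq. 11, the functions $\mathcal L^1_{t,f}$ with different delays are orthogonal. For equal delays,

$$\langle\mathcal L^1_{t,f},\mathcal L^1_{t,f'}\rangle=\Big(\prod_i\cosh r_i\Big)\sum_i\tanh r_i .$$

When $f=f'$, this is at most $\exp(0.02)\,n\nu$. When $f\ne f'$, we have $\sum_ir_i=0$, so its magnitude is at most $\exp(0.02)\,n\nu^3/3$. Every absolute row sum of the Gram matrix is therefore at most $2n\nu=4n/\sigma$. It follows that

$$\sum_{t,f}\langle\mathcal T,\mathcal L^1_{t,f}\rangle^2\le4n/\sigma .$$

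Each test thus responds to at most $16n/\sigma$ cells. Covering $nD/2$ cells requires $T\ge D\sigma/32$. □
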